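# Observation Scheduling for Quickest Detection of an Evasive Intruder

Claude

*Autonomous unpublished manuscript*

***Abstract*—A decision maker chooses at each time instant between a cheap and an expensive observation, subject to an average cost budget and a lower bound $\zeta$ on the average run length to false alarm (ARLFA). For a permanent change, the budget is known not to affect the first-order delay. We consider instead an intruder who sees the past and may pause and resume, gaining one unit per attacked instant and paying $\kappa$ per instant spent. For known laws with finite chi-square divergences and $\kappa$ bounded away from one, we determine the minimax damage to first order as $\zeta\to\infty$. There is a transition at $\kappa\asymp\zeta^{-1/2}$. Above it, the budget is free. Below it, the budget is costly and a schedule that ignores the data is optimal. At the transition, the optimal schedule is an explicit randomized ramp and is asymptotically unique. If the cheap observation can be simulated from the expensive one, a single procedure is asymptotically optimal on both sides of the transition and for Lorden's delay. For two or more identical independent sensors of this kind, scheduling without feedback is asymptotically optimal on both sides and strictly suboptimal at the transition.**

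Keywords: quickest change detection, minimax, observation scheduling, intermittent attack, CuSum, multi-channel.

## I. Introduction

*Motivations:* A surveillance system can save energy by letting a proximity sensor decide when to switch on a camera. Ren, Johansson and Shi [1] analyzed this design under Lorden's criterion [2]. Their OS-CuSum algorithm takes the expensive observation only when a cumulative sum (CuSum) statistic [3] is above a threshold. To first order it is as fast as using the camera all the time. In a network, the same holds when each sensor schedules itself. Similar conclusions hold for on–off sampling [4] and for larger menus of experiments [5].

These results let the intruder choose the worst moment to arrive, but require it to stay exposed afterwards. An intruder that can time its arrival may also be able to stop whenever the camera comes on. Against the OS-CuSum algorithm, this tactic yields a number of attacks proportional to the ARLFA (Lemma 1). Three questions therefore reopen. Is the budget free? Is a threshold the right schedule? Can sensors do without feedback?

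*Contributions:* We extend Lorden's criterion to an intruder that may pause and that pays $\kappa$ per unit of time. Under this criterion we answer the three questions to first order. The answers depend on $r=\lim\kappa\sqrt\zeta$.

- The minimax damage is $\ln(\kappa^2\zeta)/\lambda(\kappa)$ if $r=\infty$, with $\lambda$ independent of the budget. It is $h\sqrt\zeta$ if $r<\infty$, with an explicit $h$ that depends on the budget (Theorem 1).
- For $r<\infty$ the optimal schedule is asymptotically unique. It is constant for $r=0$ and a randomized ramp for $r>0$. A threshold becomes optimal, at a strictly larger damage, if the intruder sees each choice before acting (Theorem 2).
- If the cheap observation can be simulated from the expensive one, one procedure serves every $\kappa$ outside the transition window and also attains the delay of [1] (Theorem 3).
- The minimax law extends to finite sets of sensing actions and attacks, with dependent channels and several budgets (Theorem 4). For identical independent sensors with the simulation property, feedback is needed exactly when $0<r<\infty$ (Theorem 5).

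Throughout, the laws are known, the likelihood ratios are square integrable, and cost is averaged over a false alarm cycle.

*Other Related Works:* Controlled sensing for a permanent change of unknown form is studied in [6], [7]. Unknown and moving affected sets are treated in [8], [9], and randomized sensing in one-stage intrusion games in [10]. Comparing attack impact with the time between false alarms was advocated in [11].

The order $\sqrt\zeta$ is related to the square-root law of covert communication [12], [13]. The closest detection results are those of Ramtin, Nain and Towsley [14], [15]. They study an adversary who selects a stationary post-change law depending on $\zeta$, and find maximal damage of that order in the Brownian model. Santi, Chen and Gündüz [16] prove a square-root law for adaptive attacks with a fixed horizon and a divergence constraint. In [14]–[16] the defender does not schedule observations.

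Several of our tools come from elsewhere. Accumulating an unbiased estimate of what has passed unnoticed goes back to continuous inspection plans [17]. Using the opponent's continuation value as a state is standard in contract theory [18], [19], also with costly monitoring [20]. Sugaya and Wolitzky [21] relate the variance of such values to chi-square divergences. For occupation measures in stochastic control, see [22].

*Paper Organization:* Section II states the problem, Section III gives the algorithms and their optimality, and Section IV treats networks. Section V evaluates the formulas and Section VI concludes. The longer proofs are in the appendices.

*Notations:* $(x)^+=\max(0,x)$, and $a\sim b$ means $a/b\to1$. Vectors are compared componentwise by $\preceq$ and $\prec$. The Kullback–Leibler divergence is $\mathbf I(\cdot\|\cdot)$.

## II. Problem Setup

At time $k$ the target is quiet ($U_k=0$) or attacked ($U_k=1$). The decision maker takes a cheap observation ($\gamma_k=0$) or an expensive one ($\gamma_k=1$) and obtains $Z_k$. A cheap observation has density $f_X$ if the target is quiet and $g_X$ if it is attacked. The expensive observation has densities $f_Y$ and $g_Y$.

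**Assumption 1.** *We have $g_X\ll f_X$ and $g_Y\ll f_Y$. The divergences $J_X=\int(g_X-f_X)^2/f_X$ and $J_Y=\int(g_Y-f_Y)^2/f_Y$ satisfy $0<J_X<J_Y<\infty$.*

Write $J(q)=(1-q)J_X+qJ_Y$. Let $\varepsilon_0,\varepsilon_1,\dots$ be independent uniform coins, and let $\mathcal F_k$ be generated by the choices, observations and coins up to time $k$.

A *procedure* consists of $\mathcal F_{k-1}$-measurable probabilities $q_k$ and a stopping time $T\ge1$. Given $\mathcal F_{k-1}$, the choice $\gamma_k$ equals one with probability $q_k$. An *attack strategy* is a sequence of $\mathcal F_{k-1}$-measurable variables $U_k$. The intruder thus knows the entire past, but not the current draw $\gamma_k$. Expectation is denoted by $\mathbb E^U$, and by $\mathbb E_\infty$ when $U\equiv0$.

For $0\le\kappa<1$, define
$$
W_k=\operatorname*{ess\,sup}_{U,\tau}\ \mathbb E^U\Big[\sum_{i=k+1}^{\tau\wedge T}(U_i-\kappa)\,\Big|\,\mathcal F_k\Big],\qquad d_\kappa=\sup_{k\ge0}\operatorname{ess\,sup}W_k. \tag{1}
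$$
Here $U_i=0$ for $i\le k$, and $\tau\ge k$ is a bounded stopping time at which the intruder leaves. We call $d_\kappa$ the *damage*. In particular, $d_0$ is the worst expected number of attacked instants up to the alarm. Taking a permanent attack and letting $\tau\to\infty$ shows that Lorden's delay satisfies
$$
d_L\le d_\kappa/(1-\kappa). \tag{2}
$$

With sample costs $c_X<c_Y$, an average cost bound $\bar c\in(c_X,c_Y)$ limits the fraction of expensive observations to $\beta=(\bar c-c_X)/(c_Y-c_X)$.

**Problem 1.**
$$
\text{minimize } d_\kappa\quad\text{subject to}\quad \mathbb E_\infty T\ge\zeta,\qquad \mathbb E_\infty\sum_{k=1}^T\gamma_k\le\beta\,\mathbb E_\infty T .
$$

The infimum is denoted by $d^*_\kappa(\zeta)$. Finite damage implies $\mathbb E_\infty T<\infty$ (Lemma 3).

**Remark 1.** *Our constraint bounds the long-run cost of a system restarted after each false alarm. The constraint in [1] is a limit as $n\to\infty$ conditioned on $T>n$. We avoid that form because it does not restrict the cost on any bounded interval.*

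## III. Main Results

### A. The Ramp and Gated CuSum Algorithms

A *design* is a probability $q$ together with a bounded *score* $\psi(\gamma,Z,\varepsilon)$. It is *valid* if the mean of $\psi$ is at least one under attack and at least zero when quiet. It is *centered* if the quiet mean is zero. A random mixture of designs is again a design.

Let $[v]$ be the point of $[1/J_Y,1/J_X]$ nearest to $v$, and let $L_k$ be the likelihood ratio of the observation taken at time $k$. The *ramp CuSum algorithm* has parameters $a>0$ and $v_0\in\mathbb R$. It starts from $s_0=0$ and uses
$$
J(q_k)=\frac1{[v_0+\kappa(a-s_{k-1})]},\qquad s_k=\Big(s_{k-1}+\frac{L_k-1}{J(q_k)}-\kappa\Big)^+,\qquad T=\inf\{k:s_k\ge a\}.
$$
If a likelihood ratio is unbounded, $L_k-1$ is truncated at a high level and recentered. It is then divided by its mean under attack in place of $J(q_k)$, which gives a centered valid design.

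The *gated CuSum algorithm* has a gate $G$ and a detector $S$, both initially zero, and parameters $a,b>0$ and $\rho\in(0,\kappa)$. It starts in the idle mode.

- *Idle:* use a centered valid design $(q^\circ,\psi^\circ)$ and set $G\leftarrow(G+\psi^\circ-\rho)^+$. Become active when $G\ge b$.
- *Active:* use a valid design $(q^*,\psi^*)$ and set $G\leftarrow(G-\rho)^+$ and $S\leftarrow(S+\psi^*-\kappa+\rho)^+$. Become idle when $G=0$.

The alarm is raised when $S\ge a$. Pausing does not shorten an active period.

### B. Asymptotic Optimality

We first show why new algorithms are needed. The OS-CuSum algorithm [1] has thresholds $0<b<a$ and takes expensive observations while its log-likelihood statistic is at least $b$. On each upcrossing of $b$, the statistic is reset to $b$ with probability $p>0$ and to zero otherwise.

**Lemma 1.** *There are finite constants $n_X,n_Y$, independent of $a$, such that the OS-CuSum algorithm satisfies*
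$$
d_\kappa\ge\frac{1-\kappa(1+n_Y)}{n_X+n_Y}\,\mathbb E_\infty T .
$$

*Proof:* Let $n_Y$ be the expected time for the quiet log-likelihood walk of expensive observations to become negative. Let $n_X$ bound the expected quiet time to enter the expensive mode from any state below $b$. Every expensive phase starts at $b$, so on quiet data it ends in an alarm with a fixed probability $p_a>0$. Hence $\mathbb E_\infty T\le(n_X+n_Y)/p_a$.

Now attack exactly during the cheap phases. The expensive phases keep their quiet law, so there are still $1/p_a$ cycles on average. Each earns at least $1-\kappa-\kappa n_Y$ in expectation. ∎

For $0\le r<\infty$, consider the equation
$$
t'(y)=\frac{2(y+r\,t(y))}{\sigma^2(y)},\qquad t(0)=0. \tag{3}
$$
Take $\sigma^2(y)=[v_0+ry]$, and choose $v_0$ and $h>0$ so that
$$
t(h)=1,\qquad \int_0^h\frac{t'(y)}{\sigma^2(y)}\,dy=J(\beta). \tag{4}
$$
Appendix C shows that a solution exists and that $h$ is unique. Define $Q$ by $J(Q(y))=1/\sigma^2(y)$. For $0<\kappa<1$, put
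$$
\lambda(\kappa)=\min_{\kappa<\mu\le1}\ \frac{\max_{i\in\{X,Y\}}\mathbf I\big((1-\mu)f_i+\mu g_i\,\|\,f_i\big)}{\mu-\kappa}.
$$

In the limit statements below, the laws, the budgets and a number $\bar\kappa<1$ are fixed, and
$$
\zeta\to\infty,\qquad \kappa=\kappa(\zeta)\in[0,\bar\kappa],\qquad \kappa\sqrt\zeta\to r\in[0,\infty]. \tag{5}
$$
Feasible procedures are *asymptotically optimal* if $d_\kappa\sim d^*_\kappa(\zeta)$.

**Theorem 1.** *Let Assumption 1 and (5) hold.*

*(i) If $r<\infty$, then $d_\kappa^*(\zeta)\sim h\sqrt\zeta$, and the ramp CuSum algorithm with suitable parameters is asymptotically optimal. For $r=0$, $h=J(\beta)^{-1/2}$.*

*(ii) If $r=\infty$, then $d_\kappa^*(\zeta)\sim\ln(\kappa^2\zeta)/\lambda(\kappa)$, and the gated CuSum algorithm with suitable parameters is asymptotically optimal.*

*Proof:* See Appendix C. ∎

**Remark 2.** *Without clipping, (3) has the solution $t=y^2/v_0$. Then $v_0=h^2$, and (4) becomes*
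$$
r/h-\ln(1+r/h)=r^2J(\beta)/2. \tag{6}
$$
*For $r>0$ this determines $h$ whenever its root satisfies $1/J_Y\le h^2$ and $h^2+rh\le1/J_X$.*

Call a schedule *announced* if $q_k\in\{0,1\}$, so that the intruder knows $\gamma_k$ before acting. The OS-CuSum schedule is announced.

**Theorem 2.** *Let Assumption 1 and (5) hold with $r<\infty$.*

*(i) All asymptotically optimal procedures satisfy*
$$
\frac1{\mathbb E_\infty T}\,\mathbb E_\infty\sum_{k=0}^{T-1}\big|q_{k+1}-Q(W_k/\sqrt\zeta)\big|\to0. \tag{7}
$$
*If $r>0$, they are not also asymptotically optimal for $\kappa=0$.*

*(ii) Solve (3) with $\sigma^2=1/J_Y$ while $t<\beta$ and $\sigma^2=1/J_X$ afterwards, and let $t(\tilde h)=1$. The optimal damage over announced schedules is $(\tilde h+o(1))\sqrt\zeta$, and $\tilde h>h$. It is approached by threshold schedules that randomize only in a layer of arbitrarily small relative width.*

*Proof:* See Appendix C. ∎

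For $r=0$ we have $Q\equiv\beta$. This is the independent random schedule used as a baseline in [1, Example 4]. Part (i) also shows that the window in the next theorem cannot be removed.

**Theorem 3.** *Let Assumption 1 hold, and suppose that some Markov kernel maps $f_Y$ to $f_X$ and $g_Y$ to $g_X$. For every $\eta>0$ and $\bar\kappa<1$ there is $K$ with the following property. For all large $\zeta$, a single feasible procedure satisfies*
$$
d_\kappa\le(1+\eta)\,d_\kappa^*(\zeta)\quad\text{for all }\kappa\in[0,\bar\kappa]\text{ with }\kappa\sqrt\zeta\notin(1/K,K),
$$
*and also $d_L\le(1+\eta)\ln\zeta/\mathbf I(g_Y\|f_Y)$.*

*Proof:* See Appendix D. ∎

## IV. Multi-channel Observation Scheduling

Let $\Gamma$ be a finite set of sensing actions, such as the mode assignments of a network. Let $\mathcal U$ be a finite set of attacks, such as the nonempty sets of channels, and let $0$ denote no attack. Under action $\gamma$ and attack $u$, the joint observation has law $P_{\gamma,u}$. Attack $u$ earns $w_u>0$, where $\max_u w_u=1$ and $w_0=0$. Action $\gamma$ has a cost vector $c(\gamma)$. Now $q_k$ is a distribution on $\Gamma$, and $c(q)=\sum_\gamma q_\gamma c(\gamma)$.

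**Assumption 2.** *The densities $L_{\gamma,u}=dP_{\gamma,u}/dP_{\gamma,0}$ exist and lie in $L^2(P_{\gamma,0})$. No mixture of attacks in $\mathcal U$ has the quiet law under every action. Some $q$ satisfies $c(q)\prec\bar c$.*

**Problem 2.** With $w_{U_i}$ in place of $U_i$ in (1),
$$
\text{minimize } d_\kappa\quad\text{subject to}\quad \mathbb E_\infty T\ge\zeta,\qquad \mathbb E_\infty\sum_{k=1}^Tc(\gamma_k)\preceq\bar c\,\mathbb E_\infty T .
$$

For $\mu\in\mathbb R_+^{\mathcal U}$, put $w(\mu)=\sum_u\mu_uw_u$ and $\ell_\mu(\gamma,z)=\sum_u\mu_u(L_{\gamma,u}(z)-1)$. Let $\chi_\gamma(\mu)=\int\ell_\mu^2\,dP_{\gamma,0}$ and $\chi_q=\sum_\gamma q_\gamma\chi_\gamma$. If $|\mu|_1\le1$, let $D(\mu)=\max_\gamma\mathbf I((1+\ell_\mu)P_{\gamma,0}\|P_{\gamma,0})$. Define
$$
v(q)=\sup_{\mu\succeq0}\{2w(\mu)-\chi_q(\mu)\},\qquad \lambda(\kappa)=\min_{|\mu|_1\le1,\ w(\mu)>\kappa}\frac{D(\mu)}{w(\mu)-\kappa}.
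$$
A measurable path $q(t)$, $0\le t\le1$, is *admissible* if $\int_0^1c(q(t))dt\preceq\bar c$ and $\int_0^1v(q(t))dt<\infty$. For such a path, let $z$ solve
$$
z(t)=\int_0^t\big(v(q(s))+2r\sqrt{z(s)}\big)\,ds. \tag{8}
$$
Let $\Phi(r)$ be the infimum of $\sqrt{z(1)}-r$ over admissible paths. By Jensen's inequality, $\Phi(0)^2=\min\{v(q):c(q)\preceq\bar c\}$.

**Theorem 4.** *Under Assumption 2 and (5),*
$$
d^*_\kappa(\zeta)\sim\begin{cases}\Phi(r)\sqrt\zeta,&r<\infty,\\ \ln(\kappa^2\zeta)/\lambda(\kappa),&r=\infty.\end{cases}
$$

*Proof:* See Appendix B. ∎

Now take $M$ independent sensors as in [1]. Each satisfies Assumption 1 and has its own budget $\beta_m\in(0,1)$. At each instant the intruder attacks any set $\Xi$ and earns $\sum_{m\in\Xi}w_m$, where $w_m>0$ and $\sum_mw_m=1$. A schedule is *local* if each sensor uses only its own history and its own independent coins.

**Theorem 5.** *In this network, under (5):*

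*(i) If $r=0$, then $d_\kappa^*(\zeta)\sim\big(\zeta\sum_mw_m^2/J_m(\beta_m)\big)^{1/2}$, and local schedules are asymptotically optimal.*

*(ii) If $r=\infty$ and every sensor satisfies the kernel condition of Theorem 3, then local schedules are asymptotically optimal.*

*(iii) Suppose $0<r<\infty$ and there are $M\ge2$ sensors with identical laws, weights and budgets. Then the ratio of the optimal damage over local schedules to $d_\kappa^*(\zeta)$ has limit inferior greater than one.*

*Proof:* See Appendix E. ∎

## V. Numerical Examples

The following values are evaluations of the limiting formulas.

**Example 1.** Take the model of [1, Example 2], with a Gaussian mean shift of $0.75$, variances $2$ and $1$, and $\beta=0.2$. Then $J_X\approx0.325$ and $J_Y\approx0.755$. For $\kappa=0$, the coefficient of $\sqrt\zeta$ is $1.56$. It is $1.65$ for announced schedules and $1.15$ without a budget.

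**Example 2.** Let $J_X=0.01$, $J_Y=1$ and $\beta=0.2$. For $r=0$ we get $h\approx2.19$ and $\tilde h\approx8.96$, so announcing the schedule quadruples the damage. For $r=6$, equation (6) gives $h\approx1.06$. The probability of an expensive observation then rises from $0.12$ at $s=0$ to $0.88$ at $s=a$. Holding it at $0.2$ gives the coefficient $1.18$.

## VI. Conclusion and Future Works

We determined the first-order minimax damage for budgeted observation scheduling against an intruder who can pause. The limit of $\kappa\sqrt\zeta$ decides whether the budget is free, what form the schedule takes, and, for identical sensors with the simulation property, whether feedback is needed. We have not treated intruders who cannot see past observations, or infinite chi-square divergences. The exact loss of local scheduling at the transition also remains open.

## Appendix A: Supporting Lemmas

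We work in Problem 2. For a design, $E_u$ denotes expectation under attack $u$. Validity means $E_u\psi\ge w_u$ for all $u\in\mathcal U\cup\{0\}$. We use the Donsker–Varadhan formula [23]:
$$
\mathbf I(P\|P')=\sup_{\xi\text{ bounded}}\{E_P\xi-\ln E_{P'}e^\xi\}. \tag{9}
$$

The function $v$ is a supremum of affine functions, hence convex. By the minimax theorem,
$$
v_*:=\min_qv(q)=\sup_{\mu\ne0}\frac{w(\mu)^2}{\max_\gamma\chi_\gamma(\mu)}\in(0,\infty).
$$
Any square-integrable centered valid score satisfies $E_0\psi^2\ge2E_0[\ell_\mu\psi]-\chi_q(\mu)\ge2w(\mu)-\chi_q(\mu)$. Thus
$$
E_0\psi^2\ge v(q)\ge v_*. \tag{10}
$$
The function $\max_\gamma\int|\ell_\mu|dP_{\gamma,0}$ is continuous, homogeneous, and positive for $\mu\ne0$. Pinsker's inequality therefore gives $c_0>0$ with
$$
D(\mu)\ge c_0w(\mu)^2. \tag{11}
$$
In particular, the minimum defining $\lambda$ is attained and positive.

Call $q$ *revealing* if $\chi_q(\mu)>0$ for all nonzero $\mu\succeq0$. Every $q$ of full support is revealing. Call an action *dominant* if every other action can be simulated from it by a kernel independent of $u$. By data processing, a dominant action attains the maxima over $\gamma$ in $D$ and $v_*$.

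**Lemma 2.** *Fix $\eta\in(0,1)$.*

*(a) Every revealing $q$ has a centered valid score with $E_0\psi^2\le v(q)+\eta$.*

*(b) The ratio $\lambda(\kappa)/\kappa$ extends to a positive continuous function on $[0,\bar\kappa]$.*

*(c) There is $B$ such that, for each $\kappa\in(0,\bar\kappa]$, some valid design has $|\psi|\le B$ and $E_0e^{(1-\eta)\lambda(\kappa)(\psi-\kappa)}\le1$. If a dominant action exists, the design can use that action alone.*

*Proof:* (a) The supremum defining $v(q)$ is attained at some $\mu$. The first-order conditions give $E_u\ell_\mu\ge w_u$ and $E_0\ell_\mu^2=v(q)$. Truncating and recentering $\ell_\mu$ changes it arbitrarily little in $L^2$, and hence changes each $E_u\ell_\mu$ arbitrarily little. Multiplication by a factor close to one restores validity.

(b) The function $1/\lambda(\kappa)=\sup_{\mu\neq0}(w(\mu)-\kappa)/D(\mu)$ is finite, positive and convex on $(0,1)$, hence continuous. For $\nu\ne0$, take $\mu=2\kappa\nu/w(\nu)$. Since $0\le(1+x)\ln(1+x)-x\le x^2$, dominated convergence gives $D(\mu)\sim\frac12\max_\gamma\chi_\gamma(\mu)$ as $\kappa\to0$. Thus $\limsup\lambda(\kappa)/\kappa\le2/v_*$.

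Conversely, fix $0<\alpha<2/v_*$. By (a) and convexity, some centered valid design has $E_0\psi^2<2/\alpha$. Taylor expansion gives $E_0e^{\alpha\kappa(\psi-\kappa)}\le1$ for small $\kappa$. By (9), $\alpha\kappa(w(\mu)-\kappa)\le D(\mu)$ for every $\mu$. Hence $\lambda(\kappa)/\kappa\to2/v_*$.

(c) By Jensen's inequality, $E_0e^{\theta\xi}\le1$ remains true when $\theta>0$ is decreased. The design just constructed, with $\alpha$ close to $2/v_*$, therefore works for all small $\kappa$.

For any other $\kappa$, put $\theta=(1-\eta/2)\lambda(\kappa)$. Consider the convex set of vectors $(E_u\xi)_{u\in\mathcal U\cup\{0\}}$ over designs with $E_0e^{\theta\xi}\le1$. By (9), its support function at a probability vector $(1-|\mu|_1,\mu)$ is $D(\mu)/\theta$. This exceeds $w(\mu)-\kappa$. By separation, some such design has $E_u\xi>w_u-\kappa$ for all $u$. The score $\xi+\kappa'$ then works for all $\kappa'$ near $\kappa$, and a finite cover gives a common $B$. Both constructions can be restricted to a dominant action. ∎

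**Lemma 3.** *Suppose $d=d_\kappa<\infty$, and put $\xi_{k+1}=W_k-W_{k+1}$. On $\{T>k\}$,*
$$
\mathbb E_\infty[L_{\gamma_{k+1},u}(Z_{k+1})\,\xi_{k+1}\mid\mathcal F_k]\ge w_u-\kappa,\qquad u\in\mathcal U\cup\{0\}. \tag{12}
$$
*If $\kappa>0$ and $\eta>0$, then on the same event*
$$
\eta c_0\kappa^2\,\mathbb E_\infty[T-k\mid\mathcal F_k]\le e^{(1+\eta)\lambda(\kappa)d}. \tag{13}
$$
*In all cases $\mathbb E_\infty T<\infty$.*

*Proof:* We have $0\le W_k\le d$. The law under $U$ has density $\prod_iL_{\gamma_i,U_i}(Z_i)$ on every finite horizon. The strategies defining $W_{k+1}$ can be pasted on $\mathcal F_{k+1}$-events, so $W_{k+1}$ is an increasing limit of nonnegative conditional payoffs. Precede each of these strategies by $u$ at time $k+1$. Monotone convergence gives
$$
W_k\ge w_u-\kappa+\mathbb E_\infty[L_{\gamma_{k+1},u}(Z_{k+1})W_{k+1}\mid\mathcal F_k],
$$
which is (12).

Let $\mu$ attain $\lambda(\kappa)$ and put $\theta=(1+\eta)\lambda(\kappa)$. By (9), (11) and (12),
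$$
\ln\mathbb E_\infty[e^{\theta\xi_{k+1}}\mid\mathcal F_k]\ge\theta(w(\mu)-\kappa)-D(\mu)=\eta D(\mu)\ge\eta c_0\kappa^2.
$$
So $e^{\theta(d-W_k)}\in[1,e^{\theta d}]$ has drift at least $\eta c_0\kappa^2$ before $T$. Summing proves (13). For $\kappa=0$, use $d_{1/2}\le d_0$. ∎

We write $e_k=\mathbb E_\infty[\xi_{k+1}\mid\mathcal F_k]+\kappa$. On $\{T>k\}$, (12) gives
$$
e_k\ge0,\qquad\mathbb E_\infty[\ell_\mu\xi_{k+1}\mid\mathcal F_k]\ge w(\mu)-|\mu|_1e_k. \tag{14}
$$

**Lemma 4.** *Let $V(t)\ge v_*t$ and $\delta\ge0$. Suppose bounded nonnegative functions $z,\bar z$ on $[0,1]$ satisfy*
$$
z(t)\le V(t)+\delta+2r\int_0^t\sqrt z,\qquad\bar z(t)\ge V(t)+2r\int_0^t\sqrt{\bar z}.
$$
*Then $z\le\bar z+\delta e^{2r/\sqrt{v_*}}$. Moreover, (8) has a unique bounded solution.*

*Proof:* We have $\sqrt z-\sqrt{\bar z}\le(z-\bar z)^+/(2\sqrt{v_*t})$. Gronwall's inequality with the integrable kernel $r/\sqrt{v_*t}$ gives the bound, and hence uniqueness. For existence, iterate (8) from zero. The iterates increase and are bounded by any $C$ with $\int_0^1v(q)+2r\sqrt C\le C$. ∎

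**Lemma 5.** *Let $\varphi$ be $C^2$ with $\varphi''>0$ on a compact interval, and fix $R$. Let $\ell=\ell_\mu(\gamma,Z)$ under a quiet law, with $|\mu|_1\le R$. Let $\xi$ be any random variable such that $x$ and $x+\xi/\sqrt\zeta$ lie in the interval. Then, uniformly in $x,q,\mu,\xi$,*
$$
\zeta E\big[\varphi(x+\xi/\sqrt\zeta)-\varphi(x)\big]\ge\sqrt\zeta\,\varphi'(x)E\xi+\varphi''(x)\big(E[\ell\xi]-\tfrac12E\ell^2\big)-o(1).
$$

*Proof:* Put $p=\varphi''(x)$ and $\delta=\min\varphi''$. The Taylor remainder is $\tilde p\xi^2/2$, where $\tilde p$ is an intermediate value of $\varphi''$. Given $\eta>0$, choose $\eta'>0$ so that $\tilde p\ge p/(1+\eta)$ whenever $|\xi|\le\eta'\sqrt\zeta$. On that event,
$$
\tilde p\xi^2/2-p\ell\xi\ge-(1+\eta)p\ell^2/2.
$$
Off that event, the left side is nonnegative unless $|\ell|>\delta\eta'\sqrt\zeta/(2p)$, and it is always at least $-p^2\ell^2/(2\delta)$. The bound $|\ell|\le R\max_u|L_{\gamma,u}-1|$ is square integrable, so this exceptional contribution vanishes uniformly. Finally let $\eta\to0$. ∎

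## Appendix B: Proof of Theorem 4

Here and below, upper bounds are proved within an arbitrary fixed tolerance. A diagonal choice of parameters then gives asymptotic optimality.

### A. Lower bound for $r<\infty$

Take feasible procedures with $d/\sqrt\zeta\to h_1<\infty$ along a subsequence, where $d=d_\kappa$. Put $x_k=(d-W_k)/\sqrt\zeta$ and define the probability measures
$$
\pi_\zeta(\cdot)=\frac1{\mathbb E_\infty T}\,\mathbb E_\infty\sum_{k=0}^{T-1}\mathbf 1\{(x_k,q_{k+1})\in\cdot\}.
$$
Along a further subsequence, $\pi_\zeta$ converges weakly to some $\pi$. It is supported on $x\in[0,h_1]$ and satisfies $\int c(q)d\pi\preceq\bar c$.

We claim that every $C^2$ function with $\varphi',\varphi''\ge0$ on $[0,h_1+1]$ satisfies
$$
\int\big(\tfrac12v(q)\varphi''(x)-r\varphi'(x)\big)\,d\pi\le\varphi(h_1)-\varphi(0). \tag{15}
$$
First suppose $\varphi',\varphi''>0$. Let $v_R$ be the continuous function obtained by restricting the supremum in $v$ to $|\mu|_1\le R$. Apply Lemma 5 with the maximizing $\mu$, and use (14). Before $T$, the drift of $\zeta\varphi(x_k)$ is at least
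$$
\tfrac12v_R(q_{k+1})\varphi''(x_k)-r\varphi'(x_k)+e_k\big(\sqrt\zeta\,\varphi'(x_k)-R\varphi''(x_k)\big)-o(1).
$$
The term containing $e_k$ is nonnegative for large $\zeta$. Summing up to $T$ gives
$$
\frac{\mathbb E_\infty T}{\zeta}\Big(\int\big(\tfrac12v_R\varphi''-r\varphi'\big)d\pi_\zeta-o(1)\Big)\le\varphi(d/\sqrt\zeta)-\varphi(0).
$$
The prefactor is at least one and the right side is nonnegative, so the prefactor may be dropped. Passing to the limit gives (15) with $v_R$. For general $\varphi$, add $\delta(x+x^2)$ and let $\delta\to0$. Monotone convergence as $R\to\infty$ proves the claim.

Let $\bar\pi(x)=\pi\{x'>x\}$ and $F(x)=h_1-x+r\bar\pi(x)$. Take $\varphi'(0)=0$ and $\varphi''=p$ in (15), with $p\ge0$ continuous. Then
$$
\int v(q)p(x)\,d\pi\le2\int_0^{h_1}F(x)p(x)\,dx. \tag{16}
$$
This is an inequality between measures in $x$. Since $v\ge v_*$, the $x$-marginal of $\pi$ has a bounded density $m$. Thus $F'=-1-rm$ and $F(h_1)=0$, so
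$$
F(x)^2=\int_x^{h_1}2F(1+rm)\,dx'\ge\int_{\{x'>x\}}\big(v(q)+2rF(x')\big)\,d\pi .
$$
Under $\pi$, the variable $\bar\pi(x)$ is uniform on $[0,1]$. Define
$$
x(t)=\min\{x\ge0:\bar\pi(x)\le t\},\qquad\bar q(t)=E_\pi[q\mid\bar\pi(x)=t],\qquad\bar z(t)=F(x(t))^2.
$$
Jensen's inequality yields
$$
\bar z(t)\ge\int_0^t\big(v(\bar q(s))+2r\sqrt{\bar z(s)}\big)\,ds. \tag{17}
$$
The path $\bar q$ is admissible and $\sqrt{\bar z(1)}=h_1+r$. Lemma 4 gives $h_1\ge\Phi(r)$.

### B. Upper bound for $r<\infty$

**Lemma 6.** *Let $(q_y,\psi_y)$, $0\le y\le h$, be a measurable family of centered valid designs with $|\psi_y|\le B$ and continuous variance $\sigma^2(y)$. Starting from $s_0=0$, use the design indexed by $y_{k-1}=h-s_{k-1}/\sqrt\zeta$ and set $s_k=(s_{k-1}+\psi-\kappa)^+$. Stop when $s_k\ge h\sqrt\zeta$. Then $d_\kappa\le h\sqrt\zeta+B$. For every continuous $g$, with $t$ given by (3),*
$$
\frac1\zeta\,\mathbb E_\infty\sum_{k=0}^{T-1}g(y_k)\to\int_0^hg(y)t'(y)\,dy.
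$$
*The designs may depend on $\zeta$ if their variances converge uniformly to $\sigma^2$.*

*Proof:* Under any attack, $s_k$ has conditional drift at least $w_{U_k}-\kappa$. It stays in $[0,h\sqrt\zeta+B]$ up to $T$. Optional stopping bounds the damage, and Lemma 3 gives $\mathbb E_\infty T<\infty$.

Extend $g$ and $\sigma^2$ by constants, and let $\varphi$ solve
$$
\tfrac12\sigma^2(h-x)\varphi''(x)-r\varphi'(x)=g(h-x),\qquad\varphi(0)=0,\quad\varphi'(0)=\delta.
$$
By (3), the derivative of $(h-x+rt(h-x))\varphi'(x)$ is $(gt')(h-x)-\varphi'(x)$. Hence
$$
\int_0^hg\,t'\,dy=\varphi(h)-\delta\,(h+rt(h)). \tag{18}
$$
If $\delta>0$, reflection at zero can only increase $\varphi(s_k/\sqrt\zeta)$ when $\zeta$ is large. By Taylor expansion, the quiet drift of $\zeta\varphi(s_k/\sqrt\zeta)$ is then at least $g(y_k)-o(1)$, uniformly. So
$$
\zeta^{-1}\mathbb E_\infty\sum_{k<T}\big(g(y_k)-o(1)\big)\le\varphi(h)+o(1).
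$$
The case $g=1$ gives $\mathbb E_\infty T=O(\zeta)$, so the error terms vanish. If $\delta<0$, the inequalities are reversed. Letting $\delta\to0$ from both sides in (18) completes the proof. ∎

Take an admissible path $q(\cdot)$. Mix it slightly with a full-support distribution whose cost is strictly below $\bar c$. By convexity of $v$ and Lemma 4, this increases $z(1)$ arbitrarily little. We may therefore assume full support and strict budget slack.

Let $p_0,\dots,p_n$ be the piecewise linear partition of unity on the grid of mesh $1/n$. Put $q_j=\int p_jq/\int p_j$. By Lemma 2(a), choose centered valid scores for the $q_j$ with variances $v_j\le v(q_j)+\eta$. To the index $t$ assign the mixture of these designs with weights $p_j(t)$.

The integrated cost is unchanged, and the variance $\hat v(t)=\sum_jp_j(t)v_j$ is continuous. By Jensen's inequality, for large $n$ and all $t$,
$$
\int_0^t\hat v\le\eta+\int_0^{(t+2/n)\wedge1}v(q)\le2\eta+\int_0^tv(q).
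$$
Let $\hat z$ solve (8) with $\hat v$ in place of $v(q)$. Lemma 4 gives $\hat z(1)\le z(1)+O(\eta)$.

The function $y(t)=\sqrt{\hat z(t)}-rt$ has derivative $\hat v/(2\sqrt{\hat z})>0$. Its inverse therefore solves (3) with $\sigma^2(y)=\hat v(t(y))$. Apply Lemma 6 with $h$ slightly above $y(1)$, using the last design for $y>y(1)$. Then $\mathbb E_\infty T/\zeta\to t(h)>1$, and the limiting average cost is strictly within budget. The procedure is feasible for large $\zeta$, which proves $\limsup d_\kappa^*(\zeta)/\sqrt\zeta\le\Phi(r)$.

### C. The case $r=\infty$

The lower bound follows from (13) with $k=0$.

For the upper bound, fix $\eta\in(0,1)$ and put $N=\kappa^2\zeta$. Run the gated algorithm with
$$
\rho=\eta\kappa,\quad\kappa'=\kappa-\rho,\quad\theta=(1-\eta)\lambda(\kappa'),\quad a=\frac{(1+\eta)\ln N}{\theta},\quad b=\frac{\eta\ln N}{\lambda(\kappa)}. \tag{19}
$$
Choose the idle design with $c(q^\circ)\prec\bar c$, and take the active design from Lemma 2(c) at $\kappa'$. Let $B\ge1$ bound both scores. In either mode, $G+S$ has drift at least $w_{U_k}-\kappa$. Therefore
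$$
d_\kappa\le a+b+2B. \tag{20}
$$

Put $\Lambda(x)=e^x-x-1$, so that $\Lambda(x^+)\le\Lambda(x)$. If $Ee^{\theta\xi}\le1$ and $E\xi\ge-\kappa'$, then
$$
E\Lambda(\theta(s+\xi)^+)-\Lambda(\theta s)\le\theta\kappa'. \tag{21}
$$
Apply this to $S$ and use Lemma 2(b). For large $N$,
$$
\mathbb P_\infty(S_T\ge a)\le\frac{\theta\kappa'\,\mathbb E_\infty T}{\Lambda(\theta a)}\le CN^{-\eta}\,\frac{\mathbb E_\infty T}\zeta. \tag{22}
$$

Put $\alpha=2\rho/B^2$. Hoeffding's lemma gives $E_0e^{\alpha(\psi^\circ-\rho)}\le1$. As in (21), $\Lambda(\alpha G)$ has drift at most $\alpha\rho$ in idle steps. It gains at least $\Lambda(\alpha b)$ over each completed idle period. The expected number of activations is thus at most $\alpha\rho\,\mathbb E_\infty T/\Lambda(\alpha b)$.

Each active period lasts at most $(b+2B)/\rho$ steps. By Lemma 2(b), $\alpha b/\ln N$ is bounded away from zero. Hence, for large $N$,
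$$
\frac{\mathbb E_\infty[\text{number of active steps}]}{\mathbb E_\infty T}\le\frac{\alpha b+4}{\Lambda(\alpha b)}\le N^{-c_1}. \tag{23}
$$
The positive constants $C,c_1$, and how large $N$ must be, depend on $\eta$ but not on $\kappa$ or $\zeta$.

By (20) and Lemma 3, the probability in (22) is one. So $\mathbb E_\infty T\ge\zeta$ for large $N$, and (23) gives the cost constraint. Finally, $\ln N/\lambda(\kappa)\to\infty$, and $\theta/\lambda(\kappa)\to1$ uniformly in $\kappa$ as $\eta\to0$. Thus (20) gives the upper bound. ∎

## Appendix C: Proof of Theorems 1 and 2

Problem 1 is the case $v(q)=1/J(q)$ of Problem 2. This proves Theorem 1(ii). Assume from now on that $r<\infty$.

*Existence.* For each $v_0$, the solution of (3) is strictly increasing and satisfies $t(y)\ge J_Xy^2$. So $t(h)=1$ defines $h\le J_X^{-1/2}$, continuously in $v_0$. The integral in (4) equals $J_Y$ for very negative $v_0$ and $J_X$ for large $v_0$. Hence (4) has a solution.

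*Verification.* By (4), some $y_0\in[0,h]$ has $\sigma^2(y_0)=1/J(\beta)$. For all real $y$, define
$$
p(y)=J(\beta)^2\exp\Big(-\int_{y_0}^y\frac{2r}{\sigma^2(s)}\,ds\Big).
$$
The nondecreasing function $p^{-1/2}$ equals $\sigma^2$ on the interval where there is no clipping. Hence $[p^{-1/2}]=\sigma^2$ everywhere. It follows that $Q(y)$ is the unique minimizer of $p(y)/J(q)+J(q)$ over $q\in[0,1]$. The minimum $H(y)$ satisfies $H'=\sigma^2p'=-2rp$.

Let $\varphi''(x)=p(h-x)$ and $\varphi(0)=\varphi'(0)=0$. Then $H(h-x)-2r\varphi'(x)$ is constant. Therefore
$$
v(q)\varphi''(x)-2r\varphi'(x)=H(h)-J(q)+\Delta(x,q), \tag{24}
$$
where $\Delta\ge0$ vanishes exactly at $q=Q(h-x)$. Integrate (24) along the ramp against $t'(h-x)dx$. By (18) and (4), $2\varphi(h)=H(h)-J(\beta)$.

Now take any limit $(h_1,\pi)$ from Appendix B-A. The budget gives $\int J(q)d\pi\le J(\beta)$. By (15) and (24),
$$
2\varphi(h_1)\ge\int(v\varphi''-2r\varphi')\,d\pi\ge2\varphi(h)+\int\Delta\,d\pi. \tag{25}
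$$
Since $\varphi$ is strictly increasing on $[0,\infty)$, we get $h_1\ge h$. Theorem 4 then gives $\Phi(r)\ge h$. On the other hand, the path $t\mapsto Q(y(t))$ is admissible, with $z=(y+rt)^2$. Hence $\Phi(r)=h$, and $h$ is unique.

*Attainment.* Replacing a path $q$ by $(\beta'/\beta)q$ changes $v$ uniformly little when $\beta'$ is slightly below $\beta$. By Lemma 4, the value $h$ for budget $\beta'$ is close to that for $\beta$. Use the ramp for $\beta'$, increase its $h$ slightly, and take the truncation level high. Lemma 6 shows that this procedure is feasible for large $\zeta$ and bounds its damage. This proves Theorem 1(i).

*Uniqueness.* If $h_1=h$, then (25) forces $q=Q(h-x)$ almost everywhere under $\pi$. This holds for every subsequential limit, which proves (7). Moreover, (16) is then an equality for the strictly positive test function $\varphi''$. The two measures in (16) therefore coincide, so
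$$
\text{the $x$-marginal of $\pi$ has a positive density on }(0,h). \tag{26}
$$
For $r>0$, $Q$ takes the value $\beta$ at only one point, so $\pi\{q=\beta\}=0$. Optimality for $\kappa=0$ would force the $q$-marginal to concentrate at $\beta$. This proves Theorem 2(i).

*Announced schedules.* Here $\pi$ is concentrated on $q\in\{0,1\}$. So (17) holds with the affine function $\tilde v(q)=q/J_Y+(1-q)/J_X$ in place of $v$. Since $\int_0^1\bar q\le\beta$,
$$
\int_0^t\tilde v(\bar q)\ge\frac{t\wedge\beta}{J_Y}+\frac{(t-\beta)^+}{J_X}.
$$
Lemma 4 gives $h_1\ge\tilde h$.

For attainment, mix the two pure designs of Lemma 2(a), drawing each choice one step in advance. Give the expensive design weight one for $t\le\beta-\eta$ and weight zero for $t\ge\beta$, and interpolate linearly. The construction of Appendix B-B then approaches $\tilde h$. Equality $\tilde h=h$ would contradict (26), because $0<Q<1$ near $y_0$. ∎

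## Appendix D: Proof of Theorem 3

The expensive observation is dominant. We work with a small auxiliary $\eta$ and then choose $K$ large. Put $\bar v=1/J(\beta)$. Choose two centered valid designs with variance at most $\bar v+\eta$, one with $q^\circ<\beta$ and one with $q=1$.

For each $\kappa_j=K(1+\eta)^j/\sqrt\zeta\le\bar\kappa$, $j\ge0$, run a gate and a detector with the parameters (19) for $\kappa_j$. All active designs use $q=1$. Take the expensive observation if any gate is active, and use $q^\circ$ otherwise. Let $\psi_k$ be the centered score belonging to the probability in use. It drives all idle gates and also the statistic $R_k=(R_{k-1}+\psi_k)^+$, with $R_0=0$. Stop when some detector reaches its threshold or when $R_k\ge\sqrt{(\bar v+2\eta)\zeta}$.

The proofs of (20), (22) and (23) apply to each pair, with $N_j=K^2(1+\eta)^{2j}$. The quiet drift of $R_k^2$ is at most $\bar v+\eta$. A union bound over the causes of the alarm gives
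$$
1\le\Big(\frac{\bar v+\eta}{\bar v+2\eta}+C\sum_jN_j^{-\eta}\Big)\frac{\mathbb E_\infty T}{\zeta}.
$$
The fraction of expensive observations is at most $q^\circ+\sum_jN_j^{-c_1}$. Both sums tend to zero as $K\to\infty$, so the procedure is feasible.

Suppose $\kappa\sqrt\zeta\le1/K$. The statistic $R$ gives $d_\kappa\le d_0\le\sqrt{(\bar v+2\eta)\zeta}+B$. By (8), $\Phi(r)\ge\sqrt{\bar v}-r$. Theorem 4 and monotonicity in $\kappa$ then give $d^*_\kappa(\zeta)\ge(\sqrt{\bar v}-1/K-o(1))\sqrt\zeta$.

Suppose $\kappa\sqrt\zeta\ge K$, and choose $j$ with $\kappa_j\le\kappa<(1+\eta)\kappa_j$. Then $d_\kappa\le d_{\kappa_j}$, which is bounded by (20). On this range, $\ln(\kappa^2\zeta)/\lambda(\kappa)\to\infty$ uniformly. By Lemma 2(b), the ratio of this upper bound to the lower bound (13) is uniformly as close to one as desired, on taking $\eta$ small, then $K$ large, then $\zeta$ large.

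Finally, $(1-\bar\kappa)\lambda(\bar\kappa)\ge D(\bar\kappa)$, and $D(\bar\kappa)\to\mathbf I(g_Y\|f_Y)$ as $\bar\kappa\to1$. Enlarge $\bar\kappa$ at the outset if necessary. Then (2) at $\kappa=\bar\kappa$ gives the delay bound. ∎

## Appendix E: Proof of Theorem 5

Assumption 2 holds, because every mixture of attacks alters some marginal. Let $q_m$ be the probability that sensor $m$ uses its expensive mode, and let $L_m$ be its likelihood ratio. Then
$$
v(q)=\sum_m\frac{w_m^2}{J_m(q_m)}. \tag{27}
$$
Restricting $\mu$ to single-sensor attacks gives "$\ge$". Applying (10) to $\sum_mw_m(L_m-1)/J_m(q_m)$ gives "$\le$".

*(i)* The value follows from Theorem 4 and (27). For attainment, apply Lemma 6 to a constant design with independent choices and with each $q_m$ slightly below $\beta_m$.

*(ii)* Use the parameters (19). Give each sensor its own gate, with level $b$ and with $\rho/M$ in place of $\rho$. An idle sensor takes cheap observations and uses a centered score whose mean under attack is at least $w_m$. An active sensor takes expensive observations.

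At every step, the fusion center replaces the readings of the idle sensors by simulated quiet expensive readings. It updates $S$ with the score of Lemma 2(c) for the all-expensive action, which is dominant. If $A$ is the active set, this score has mean at least $\sum_{m\in\Xi\cap A}w_m$, and its quiet law is unchanged. Thus $S+\sum_mG_m$ has drift at least $\sum_{m\in\Xi}w_m-\kappa$, and
$$
d_\kappa\le a+Mb+(M+1)B.
$$
Bound (22) holds for $S$, and (23) holds for each gate with a smaller $c_1$. Letting $\eta\to0$ proves (ii).

*(iii)* By (27), $v(q)$ is the average over $m$ of $1/(MJ(q_m))$. Apply Appendix C with $MJ$ in place of $J$, averaging (24) over the sensors. Optimal procedures then satisfy (26), and satisfy (7) at every sensor.

Suppose local procedures are asymptotically optimal along a subsequence. Since $r>0$, (13) gives $\mathbb E_\infty[T-k\mid\mathcal F_k]\le C\zeta$ on $\{T>k\}$. Consequently
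$$
\sum_{k\ge n}\mathbb P_\infty(T>k)\le\frac{C^2\zeta^2}{n},\qquad\mathbb E_\infty\sum_{k<T}e_k\le d_\kappa+\kappa\,\mathbb E_\infty T=O(\sqrt\zeta). \tag{28}
$$

Run two quiet copies of the system that share the entire trajectory of sensor 1 and are otherwise independent. Locality makes this possible. It also ensures that each copy keeps its transition law in the joint filtration. Mark the second copy by primes, and let $n_\delta$ be the expected number of $k<T\wedge T'$ with $|x_k-x_k'|\le\delta$. We bound $n_\delta$ in two incompatible ways.

Choose an open interval $I\subset(0,h)$ on whose closure $Q(h-\cdot)$ is strictly monotone. Put $A_k=\{T>k,\ x_k\in I\}$. By (26), $\sum_k\mathbb P(A_k)$ is at least a positive multiple of $\zeta$. Conditioning on sensor 1 gives $\mathbb P(A_k\cap A_k')\ge\mathbb P(A_k)^2$. The tail bound in (28) and the Cauchy–Schwarz inequality then give
$$
\sum_k\mathbb P(A_k\cap A_k')\ge c_2\zeta
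$$
for some $c_2>0$. Both copies use the same $q_{1,k+1}$. By (7), the part of this sum with $|x_k-x_k'|>\delta$ is $o(\zeta)$. Hence, for every $\delta>0$,
$$
n_\delta\ge(c_2-o(1))\zeta. \tag{29}
$$

For the opposite bound, apply Lemma 5 to $x_k-x_k'$ with $\varphi'(x)=2\delta\arctan(x/\delta)$. Then $|\varphi'|\le4\delta$ and $0<\varphi''\le2$, with $\varphi''\ge1$ on $[-\delta,\delta]$. Put $w=1/M$ and $\mu=w/J_Y$. Take $\ell=\mu(L_2-1)$, computed from sensor 2 of the first copy.

Given the joint past, $\ell$ is centered and independent of $\xi'_{k+1}$. By (14),
$$
E[\ell(\xi_{k+1}-\xi'_{k+1})]-\tfrac12E\ell^2\ge\mu w/2-\mu e_k.
$$
Also $E[\xi_{k+1}-\xi'_{k+1}]=e_k-e_k'$. Summing Lemma 5 up to $T\wedge T'$ gives
$$
\frac{\mu w}2\,n_\delta\le4\delta(h+1)\zeta+(4\delta\sqrt\zeta+2\mu)\,\mathbb E\!\!\sum_{k<T\wedge T'}\!\!(e_k+e_k')+o(\zeta).
$$
By (28), $n_\delta\le(C'\delta+o(1))\zeta$ with $C'$ independent of $\delta$. For small $\delta$, this contradicts (29). ∎
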